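\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=25mm]{geometry}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bc}{{\boldsymbol{c}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\br}{{\boldsymbol{r}}}
\newcommand{\bA}{{\boldsymbol{A}}}
\newcommand{\bC}{{\boldsymbol{C}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bJ}{{\boldsymbol{J}}}
\newcommand{\bY}{{\boldsymbol{Y}}}
\newcommand{\bDelta}{{\boldsymbol{\Delta}}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\dd}{\mathrm{d}}
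\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{{\mathbb{P}}}
\newcommand{\oo}{\operatorname{o}}
\newcommand{\OO}{\operatorname{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\DeclareMathOperator*{\Res}{Res}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\distre}{\stackrel{\mathcal D}{=}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
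\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\begin{document}

\begin{center}
 {\bfseries\Large Asymptotic inference for stochastic differential equations} \\[2mm]
 {\bfseries\Large with time delay and any number of parameters}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the local asymptotics of the likelihood in the model
 \[
   \dd X(t) = \int_{[-r,0]} X(t+u) \,
   (\mu_0 + \theta_1 \mu_1 + \dots + \theta_p \mu_p)(\dd u) \, \dd t + \dd W(t) ,
   \qquad t \geq 0 ,
 \]
 at every point $\btheta \in \RR^p$.
The $\mu_j$ are finite signed measures, and the only assumption is that
 $\mu_1, \dots, \mu_p$ are linearly independent.
We construct deterministic scaling matrices under which all limit experiments
 are non-degenerate, and we identify these limits.
For a deterministic initial function we give necessary and sufficient
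 conditions, over all scalings, for local asymptotic normality, mixed
 normality, periodic mixed normality and quadraticity.
For uniformly distributed delay with coefficient $a$, periodic local
 asymptotic mixed normality has been asserted for all $a < -\frac{\pi^2}{2}$.
We prove that in this range it fails exactly on an explicit sequence
 $a_k \to -\infty$.
Limit theorems for the maximum likelihood estimator follow.
\end{abstract}

\section{Introduction}

Let $r > 0$, and let $\mu_0, \mu_1, \dots, \mu_p$ be finite signed measures on
 $[-r,0]$ such that $\mu_1, \dots, \mu_p$ are linearly independent.
For $\bc, \btheta \in \RR^p$ write $\mu^\bc := c_1\mu_1 + \dots + c_p\mu_p$ and
 $m_\btheta := \mu_0 + \mu^\btheta$.
We observe on $[-r,T]$ the solution of the affine stochastic delay
 differential equation (SDDE)
 \begin{equation}\label{SDDE}
  \begin{cases}
   \dd X(t) = \int_{[-r,0]} X(t+u) \, m_\btheta(\dd u) \, \dd t + \dd W(t) ,
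    & t \in \RR_+ , \\
   X(t) = X_0(t) , & t \in [-r,0] .
  \end{cases}
 \end{equation}
Here $W$ is a standard Wiener process, and the initial process $X_0$ is
 continuous, independent of $W$, and the same for all $\btheta$.
The equation with uniformly distributed delay,
 \begin{equation}\label{unif}
  \dd X(t) = a \int_{-1}^0 X(t+u) \, \dd u \, \dd t + \dd W(t) ,
  \qquad a \in \RR ,
 \end{equation}
 is the case where $p = r = 1$, $\mu_0 = 0$ and $\mu_1$ is Lebesgue measure.

Gushchin and K\"uchler \cite{GK03} established local asymptotic normality
 (LAN) for stationary solutions of general parametric affine SDDEs.
Without stationarity, they treated
 $m_\btheta = \theta_1\delta_0 + \theta_2\delta_{-1}$ in \cite{GK99,GK01},
 where eleven cases arise.
Benke and Pap \cite{BP15} studied \eqref{unif}.
Their results state LAN for $-\frac{\pi^2}{2} < a < 0$, local asymptotic
 quadraticity (LAQ) at $0$ and $-\frac{\pi^2}{2}$, local asymptotic mixed
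 normality (LAMN) for $a > 0$, and its periodic version (PLAMN) for
 $a < -\frac{\pi^2}{2}$.
The work closest to ours is their paper \cite{BP17}, continued in \cite{BP19}.
It gives sufficient conditions for the four properties when $p = 1$,
 $\mu_0 = 0$ and $\mu_1$ is arbitrary; in the explosive case it requires the
 dominant frequencies to be commensurable.
For the related second-order autoregression without delay, see Lin and
 Lototsky \cite{LL}.

We go beyond these results in three ways.
First, Theorem \ref{main} gives the limit experiments of \eqref{SDDE} for
 every $p$ and every $\btheta$.
Stable, critical and explosive directions may coexist, and there is no
 condition on multiplicities or frequencies.
Second, Theorem \ref{class} characterizes each of the four properties.
Since any scaling is allowed, this requires deciding when two limit
 experiments differ only by a linear change of parameter, and we do so through
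 the spectra of Hankel operators.
Third, Theorem \ref{uniform} settles the model \eqref{unif} and corrects
 \cite[Proposition 4.5]{BP15}.
There is a sequence $a_k \to -\infty$ at which two pairs of characteristic
 roots are dominant.
Their frequencies are incommensurable by the Gelfond--Schneider theorem, and no
 scaling and no period give PLAMN at $a_k$.

Several ingredients are classical.
The separation of unit roots by frequency and multiplicity follows Chan and Wei
 \cite{CW}, and for $p = 1$ our critical limit is that of
 \cite[Theorem 3.2]{BP17}.
The splitting of the noise into an early and a late part in the explosive case
 goes back to Anderson \cite{And}.
Lemma \ref{Hankel} is modelled on Friedland's finiteness theorem for the
 multiplicative inverse eigenvalue problem \cite{Fri}.

From now on $\btheta$ is fixed and mostly omitted from the notation.
The fundamental solution $x$ is defined by $x(t) = 0$ for $t < 0$ and
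 $x(t) = 1 + \int_0^t \int_{[-r,0]} x(s+u) \, m_\btheta(\dd u) \, \dd s$ for
 $t \in \RR_+$.
By variation of constants (see \cite{GK00} or \cite[(1.4)]{BP17}), the unique
 solution of \eqref{SDDE} is
 \begin{equation}\label{solution}
  X(t) = \int_{[0,r]} x(t-s) \, \nu(\dd s) + \int_0^t x(t-s) \, \dd W(s) ,
  \qquad t \in \RR_+ ,
 \end{equation}
 where
 $\nu(\dd s) := X_0(0) \, \delta_0(\dd s)
  + \bigl(\int_{[-r,-s]} X_0(s+u) \, m_\btheta(\dd u)\bigr) \dd s$.
The characteristic function
 \[
   h_\btheta(z) := z - \int_{[-r,0]} \ee^{zu} \, m_\btheta(\dd u) ,
   \qquad z \in \CC ,
 \]
 has finitely many zeros in each right half-plane.
Let $\Lambda^0$ and $\Lambda^+$ be the sets of its zeros with $\Re\lambda = 0$
 and $\Re\lambda > 0$, and let $n(\lambda)$ be the multiplicity of $\lambda$.
We use the following expansion, see \cite[Lemma 2.1]{GK00} or
 \cite[Lemma 1.1]{BP17}.

\begin{Lem}\label{res}
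For all sufficiently small $\gamma > 0$,
 \[
   x(t) = \sum_{\lambda\in\Lambda^0\cup\Lambda^+}
           \Res_{z=\lambda} \frac{\ee^{zt}}{h_\btheta(z)}
          + \OO(\ee^{-\gamma t}) \qquad \text{as $t \to \infty$.}
 \]
\end{Lem}

We fix such a $\gamma$ with $\gamma < \Re\lambda$ for all
 $\lambda \in \Lambda^+$.

\section{Quadratic approximations to likelihood ratios}

Let $\PP_{\btheta,T}$ be the law of the solution of \eqref{SDDE} on
 $C([-r,T])$, and let $\cE_T$ be the experiment
 $\{\PP_{\btheta,T} : \btheta \in \RR^p\}$.
The notions below are those of \cite[Section 2]{BP15}.
A \emph{quadratic approximation} at $\btheta$ consists of deterministic scaling
 matrices $\br_T \in \RR^{p\times p}$, random vectors $\bDelta_T$ and symmetric
 random matrices $\bJ_T$ such that, for each bounded family $(\bh_T)$ in
 $\RR^p$,
 \begin{equation}\label{defLAQ}
  \log \frac{\dd\PP_{\btheta+\br_T\bh_T,T}}{\dd\PP_{\btheta,T}}(X|_{[-r,T]})
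  = \bh_T^\top \bDelta_T - \frac12 \bh_T^\top \bJ_T \bh_T + \oo_\PP(1)
  \qquad \text{as $T \to \infty$.}
 \end{equation}

\begin{Def}
A random pair $(\bDelta,\bJ)$ is admissible if $\bJ$ is almost surely symmetric
 and strictly positive definite and
 $\EE\exp\{\bh^\top\bDelta - \frac12\bh^\top\bJ\bh\} = 1$ for all vectors
 $\bh$.
An admissible pair is mixed normal if, given $\bJ$, the vector $\bDelta$ has
 law $\cN(\bzero,\bJ)$.
\end{Def}

\begin{Def}
The family $(\cE_T)$ is LAQ at $\btheta$ if, for some quadratic approximation,
 $(\bDelta_T,\bJ_T)$ converges in distribution to an admissible pair
 $(\bDelta,\bJ)$ as $T \to \infty$.
It is LAMN if this holds with a mixed normal pair, and LAN if it holds with a
 mixed normal pair in which $\bJ$ is deterministic.
\end{Def}

\begin{Def}
The family $(\cE_T)$ is PLAMN at $\btheta$ if there are a quadratic
 approximation and $D > 0$ such that, for each $d \in [0,D)$, the sequence
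 $(\bDelta_{kD+d},\bJ_{kD+d})_{k\in\NN}$ converges in distribution to a mixed
 normal pair.
\end{Def}

\begin{Rem}\label{weak}
LAMN implies PLAMN.
Le Cam and Yang \cite{LY} and Jeganathan \cite{Jeg} use weaker versions of LAQ
 and LAMN, in which $(\bDelta_T,\bJ_T)$ is only required to be tight, with
 admissible, respectively mixed normal, limit points.
Theorem \ref{main} shows that \eqref{SDDE} is LAQ in this weaker sense at every
 $\btheta$, and LAMN in the weaker sense under condition (N) below.
\end{Rem}

\section{Radon--Nikodym derivatives}

Let $\bY(t) \in \RR^p$ have the coordinates
 $\int_{[-r,0]} X(t+u) \, \mu_j(\dd u)$, $j = 1, \dots, p$.
The drift in \eqref{SDDE} is a bounded linear functional of the past, so
 Girsanov's theorem applies in the form given by Liptser and Shiryaev
 \cite[Section 7.6.4]{LS}.

\begin{Lem}\label{RN}
For $\bc \in \RR^p$ and $T > 0$, the laws $\PP_{\btheta+\bc,T}$ and
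 $\PP_{\btheta,T}$ are equivalent, and
 \[
   \log \frac{\dd\PP_{\btheta+\bc,T}}{\dd\PP_{\btheta,T}}(X|_{[-r,T]})
   = \int_0^T \bc^\top\bY(t) \, \dd W(t)
     - \frac12 \int_0^T (\bc^\top\bY(t))^2 \, \dd t .
 \]
\end{Lem}

\begin{Cor}\label{RNcor}
For any scaling matrices $\br_T$, relation \eqref{defLAQ} holds without
 remainder for
 \begin{equation}\label{DJ}
  \bDelta_T := \br_T^\top \int_0^T \bY(t) \, \dd W(t) , \qquad
  \bJ_T := \br_T^\top \int_0^T \bY(t) \bY(t)^\top \dd t \; \br_T .
 \end{equation}
\end{Cor}

\section{Local asymptotics of likelihood ratios}\label{results}

The information in a direction $\bc \in \RR^p$ is governed by the poles of
 $g_\bc$ and by the function $y_\bc$, where
 \[
   g_\bc(z) := \frac{1}{h_\btheta(z)} \int_{[-r,0]} \ee^{zu} \, \mu^\bc(\dd u) ,
   \qquad
   y_\bc(t) := \int_{[-r,0]} x(t+u) \, \mu^\bc(\dd u) , \quad t \in \RR_+ .
 \]
Since $x$ has Laplace transform $1/h_\btheta$, the Laplace transform of $y_\bc$
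 is $g_\bc$.

\medskip
\noindent{\bf Stable and critical directions.}
Let $K$ be the space of all $\bc \in \RR^p$ for which $g_\bc$ has no pole with
 positive real part.
Let $K_k \subset K$ consist of those $\bc$ for which all poles of $g_\bc$ on
 $\ii\RR$ have order at most $k$.
Thus $K_0 \subset K_1 \subset \cdots$, and $K_k = K$ for large $k$.
Put
 \[
   q := \dim K , \qquad p_- := \dim K_0 , \qquad p_0 := q - p_- , \qquad
   p_+ := p - q .
 \]
Choose a basis of $K_0$, extend it to one of $K_1$, and so on, to obtain a
 basis $\bc_1, \dots, \bc_q$ of $K$.
Let $k_j$ be the least $k$ with $\bc_j \in K_k$.
Put $\rho_j(T) := T^{-1/2}$ for $j \leq p_-$, and
 \[
   \rho_j(T) := T^{-k_j} , \qquad
   \beta_{j,\lambda} := \lim_{z\to\lambda} (z-\lambda)^{k_j} g_{\bc_j}(z) ,
   \qquad p_- < j \leq q , \quad \lambda \in \Lambda^0 .
 \]

\medskip
\noindent{\bf Explosive directions.}
Let $V$ be the finite-dimensional space of real functions
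 \begin{equation}\label{V}
  f(t) = \sum_{\lambda\in\Lambda^+} P_\lambda(t) \ee^{\lambda t} ,
  \qquad t \in \RR ,
 \end{equation}
 where $P_\lambda$ is a complex polynomial of degree less than $n(\lambda)$.
We give $V$ the inner product
 $\langle f, \tilde f\rangle := \int_{-\infty}^0 f(t) \tilde f(t) \, \dd t$ and
 define three commuting one-parameter groups on it:
 \[
   (S_T f)(t) := f(t+T) , \qquad
   (R_T f)(t) := \sum_{\lambda\in\Lambda^+}
                  \ee^{\ii T\Im\lambda} P_\lambda(t) \ee^{\lambda t} , \qquad
   Q_T := R_{-T} S_T .
 \]
The closure $G$ of $\{R_T : T \in \RR\}$ is a torus, whose unit we denote by
 $I$.
Put
 \[
   y_\bc^+(t) := \sum_{\lambda\in\Lambda^+} \Res_{z=\lambda} \ee^{zt} g_\bc(z) ,
   \qquad F := \{y_\bc^+ : \bc \in \RR^p\} \subset V .
 \]
The linear map $\bc \mapsto y_\bc^+$ has kernel $K$, so $\dim F = p_+$.

\begin{Lem}\label{limit}
The limit $L := \lim_{T\to\infty} Q_T F$ exists in the Grassmannian of
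 $p_+$-dimensional subspaces of $V$, and $S_t L = R_t L$ for all $t \in \RR$.
\end{Lem}

Fix a basis $f_1, \dots, f_{p_+}$ of $L$, and choose $f_{j,T} \in Q_T F$ with
 $f_{j,T} \to f_j$, for instance by orthogonal projection.
Let $\bc_{j,T}$ be the unique vector orthogonal to $K$ with
 $Q_T y^+_{\bc_{j,T}} = f_{j,T}$.
Our scaling matrix is given by its columns:
 \begin{equation}\label{scaling}
  \br_T := \bigl[ \rho_1(T)\bc_1, \dots, \rho_q(T)\bc_q, \;
                  \bc_{1,T}, \dots, \bc_{p_+,T} \bigr] .
 \end{equation}
It does not depend on $X_0$ and is invertible for large $T$.
As $\|Q_{-T}\| = \OO(\ee^{-\gamma T})$, we have
 $|\bc_{j,T}| = \OO(\ee^{-\gamma T})$, so $\br_T \to \bzero$.

\medskip
\noindent{\bf The limits.}
Let $\cZ_\lambda$, $\lambda \in \Lambda^0$, $\Im\lambda \geq 0$, be independent
 processes on $[0,1]$.
Here $\cZ_0$ is a standard Wiener process, and for $\Im\lambda > 0$ the process
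 $\cZ_\lambda$ has the form $(\cW_1 + \ii\cW_2)/\sqrt2$ with independent
 standard Wiener processes $\cW_1$, $\cW_2$.
Put $\cZ_{\overline\lambda} := \overline{\cZ_\lambda}$, and let
 \[
   \cZ_{\lambda,k}(s)
   := \int_0^s \frac{(s-u)^{k-1}}{(k-1)!} \, \dd\cZ_\lambda(u) ,
   \qquad k \in \NN ,
 \]
 be the $(k-1)$-fold integral of $\cZ_\lambda$.
Define a random operator on $V$ by
 \[
   \cU := \int_{[0,r]} S_{-s} \, \nu(\dd s) + \int_0^\infty S_{-s} \, \dd W(s) .
 \]
For $R \in G$ put
 \begin{align*}
  J^-_{ij} &:= \int_0^\infty y_{\bc_i}(t) y_{\bc_j}(t) \, \dd t ,
   && 1 \leq i, j \leq p_- , \\
  \Delta^0_j &:= \sum_{\lambda\in\Lambda^0} \beta_{j,\lambda}
    \int_0^1 \cZ_{\lambda,k_j}(s) \, \dd\overline{\cZ_\lambda(s)} ,
   && p_- < j \leq q , \\
  J^0_{ij} &:= \sum_{\lambda\in\Lambda^0}
    \beta_{i,\lambda} \overline{\beta_{j,\lambda}}
    \int_0^1 \cZ_{\lambda,k_i}(s) \overline{\cZ_{\lambda,k_j}(s)} \, \dd s ,
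   && p_- < i, j \leq q , \\
  J^+_{ij}(R) &:= \langle \cU R f_i, \cU R f_j \rangle ,
   && 1 \leq i, j \leq p_+ .
 \end{align*}
Let $N_-$ and $N_+$ be standard normal vectors of dimensions $p_-$ and $p_+$,
 and take $N_-$, $N_+$, $(\cZ_\lambda)$ and $\cU$ to be independent.
Omitting blocks of size zero, set
 \[
   \bDelta(R) := \begin{bmatrix}
                  (\bJ^-)^{1/2} N_- \\ \bDelta^0 \\ \bJ^+(R)^{1/2} N_+
                 \end{bmatrix} , \qquad
   \bJ(R) := \diag\bigl(\bJ^-, \bJ^0, \bJ^+(R)\bigr) .
 \]
Mixed normality is decided by the following condition, which holds trivially if
 $p_0 = 0$.
\begin{itemize}
 \item[(N)] For each $\bc \in K$, every pole of $g_\bc$ on $\ii\RR$ is simple
  and has a purely imaginary residue.
\end{itemize}

\begin{Thm}\label{main}
Let $\btheta \in \RR^p$ be arbitrary, and define $(\bDelta_T,\bJ_T)$ by
 \eqref{DJ} and \eqref{scaling}.
If $T_n \to \infty$ and $R_{T_n} \to R$, then
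 \[
   (\bDelta_{T_n}, \bJ_{T_n}) \distr (\bDelta(R), \bJ(R))
   \qquad \text{as $n \to \infty$.}
 \]
Hence $(\bDelta_T,\bJ_T)$ is tight as $T \to \infty$, and its limit points are
 exactly the pairs $(\bDelta(R),\bJ(R))$, $R \in G$.
All these pairs are admissible, and under {\rm(N)} they are mixed normal.
\end{Thm}

\begin{Thm}\label{class}
Let $X_0$ be deterministic.
At any $\btheta \in \RR^p$, the family $(\cE_T)$ is
 \begin{enumerate}
  \item LAN if and only if $p_0 = p_+ = 0$;
  \item LAQ if and only if $S_t L = L$ for all $t \in \RR$;
  \item LAMN if and only if {\rm(N)} holds and $S_t L = L$ for all $t \in \RR$;
  \item PLAMN if and only if {\rm(N)} holds and $S_D L = L$ for some $D > 0$.
 \end{enumerate}
The conditions remain sufficient if $X_0$ is random.
\end{Thm}

For $p = 1$ write $g := g_1$.
If $g$ has poles with non-negative real part, let $v^*$ be the largest real
 part of a pole, $k^*$ the largest order of a pole on $v^* + \ii\RR$, and
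 $\Lambda^*$ the set of poles of order $k^*$ on this line.

\begin{Cor}\label{one}
Let $p = 1$ and let $X_0$ be deterministic.
 \begin{enumerate}
  \item LAN holds if and only if $g$ has no pole with non-negative real part.
  \item If $v^* = 0$, then LAQ holds.
   Each of LAMN and PLAMN holds if and only if $k^* = 1$ and the residues of
   $g$ on $\Lambda^*$ are purely imaginary.
  \item If $v^* > 0$, then each of LAQ and LAMN holds if and only if
   $\Lambda^* = \{v^*\}$.
   PLAMN holds if and only if $\Lambda^* \subset v^* + \ii\kappa\ZZ$ for some
   $\kappa > 0$.
 \end{enumerate}
\end{Cor}

In particular, the commensurability assumption of \cite[Theorem 3.3]{BP17} is
 necessary.

\begin{Rem}
LAMN can hold on the boundary of the stability region.
Take $\mu_0 = -\frac\pi2\delta_{-1}$, $\mu_1 = \frac\pi2\delta_0 + \delta_{-1}$
 and $\theta = 0$.
A zero of $z + \frac\pi2\ee^{-z}$ with $\Re z \geq 0$ satisfies
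 $|z| \leq \frac\pi2$, hence
 $\Re z = -\frac\pi2 \ee^{-\Re z}\cos(\Im z) \leq 0$, and so
 $z = \pm\frac{\ii\pi}{2}$.
The residues of $g$ at these points are $\mp\ii$.
Thus LAMN holds with scaling $T^{-1}$.
The mechanism is the conditional normality of L\'evy's area, familiar from
 frequency estimation for the complex Ornstein--Uhlenbeck process \cite{AKS}.
\end{Rem}

\begin{Rem}
Periodicity can sometimes be removed by the scaling.
Let $m_\btheta = \theta_1\delta_0 + \theta_2\delta_{-1}$, and suppose that the
 rightmost roots are a non-real pair $\lambda, \overline\lambda \in \Lambda^+$.
This is one of the periodic cases of \cite{GK99}.
Here $h_\btheta'(\lambda) = 1 + \lambda - \theta_1 \ne 0$, and
 $\ee^{-T\Re\lambda} Q_T y_\bc^+$ tends to the function
 $2\Re\bigl((c_1 + c_2\ee^{-\lambda}) \ee^{\lambda t}/h_\btheta'(\lambda)\bigr)$.
Since $\ee^{-\lambda} = (\lambda - \theta_1)/\theta_2$ is not real, $L$ is
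 spanned by $\Re\ee^{\lambda t}$ and $\Im\ee^{\lambda t}$.
Therefore LAMN holds, with a rotating scaling matrix.
\end{Rem}

We now turn to \eqref{unif}, and call a characteristic root \emph{dominant} if
 its real part is maximal.

\begin{Pro}\label{roots}
For each $k \in \NN$ the system
 \begin{equation}\label{system}
  \begin{gathered}
   \omega + \arctan\frac{\omega}{v} = \pi , \qquad
   \sigma + \arctan\frac{\sigma}{v} = (2k+1)\pi , \\
   (v^2 + \sigma^2 + \omega^2) \, \ee^{-v}
   = 2\sqrt{(v^2+\sigma^2)(v^2+\omega^2)}
  \end{gathered}
 \end{equation}
 has exactly one solution $(v_k,\sigma_k,\omega_k) \in (0,\infty)^3$, and
 \[
   a_k := -(v_k^2 + \sigma_k^2 + \omega_k^2) < -4k^2\pi^2 .
 \]
If $a < -\frac{\pi^2}{2}$ is not one of the $a_k$, then \eqref{unif} has
 exactly one conjugate pair of dominant roots.
If $a = a_k$, the dominant roots are $v_k \pm \ii(\sigma_k - \omega_k)$ and
 $v_k \pm \ii(\sigma_k + \omega_k)$, and
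 $(\sigma_k+\omega_k)/(\sigma_k-\omega_k)$ is irrational.
In both cases the dominant roots are simple and non-real.
\end{Pro}

\begin{Thm}\label{uniform}
In the model \eqref{unif} with deterministic $X_0$, the family $(\cE_T)$ is
 \begin{enumerate}
  \item LAN at $a$ if and only if $a \in \bigl(-\frac{\pi^2}{2}, 0\bigr)$;
  \item LAQ at $a$ if and only if $a \geq -\frac{\pi^2}{2}$;
  \item LAMN at $a$ if and only if $a > -\frac{\pi^2}{2}$ and $a \ne 0$;
  \item PLAMN at $a$ if and only if
   $a \notin \bigl\{0, -\frac{\pi^2}{2}\bigr\} \cup \{a_k : k \in \NN\}$.
 \end{enumerate}
\end{Thm}

\begin{Rem}
Numerically, $a_1 \approx -67.3$, with dominant roots close to
 $0.72 \pm 6.02\,\ii$ and $0.72 \pm 9.87\,\ii$; the proofs do not use these
 values.
The points $a_k$ are missed in \cite{BP15} because Lemma 1.1 there presupposes a
 single dominant pair.
Theorem \ref{main} describes what happens at $a_k$.
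With scaling $\ee^{-v_kT}$, the limit points are the mixed normal pairs with
 \[
   J = \int_0^\infty \biggl( 2\Re \sum_{j=1}^2
        \frac{1-\ee^{-\lambda_j}}{\lambda_j^2+2\lambda_j-a_k} \,
        U(\lambda_j) \, \ee^{\ii\phi_j-\lambda_js} \biggr)^2 \dd s ,
   \qquad \phi_1, \phi_2 \in [0,2\pi) ,
 \]
 where $\lambda_{1,2} := v_k + \ii(\sigma_k \mp \omega_k)$ and $U$ is given by
 \eqref{U} below.
All pairs of phases occur, by Kronecker's theorem.
In particular, LAMN in the weaker sense of Remark \ref{weak} does hold at $a_k$.
\end{Rem}

\section{Maximum likelihood estimates}

If $\int_0^T \bY(t)\bY(t)^\top \dd t$ is invertible, then by Lemma \ref{RN} the
 likelihood has the unique maximizer
 \[
   \widehat\btheta_T
   = \biggl(\int_0^T \bY(t)\bY(t)^\top \dd t\biggr)^{-1}
     \int_0^T \bY(t)
      \biggl(\dd X(t) - \int_{[-r,0]} X(t+u) \, \mu_0(\dd u) \, \dd t\biggr) .
 \]
Then $\br_T^{-1}(\widehat\btheta_T - \btheta) = \bJ_T^{-1}\bDelta_T$, and twice
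 the maximal log-likelihood ratio is
 \[
   \mathrm{LR}_T
   := \int_0^T \bigl((\widehat\btheta_T - \btheta)^\top \bY(t)\bigr)^2 \dd t
   = \bDelta_T^\top \bJ_T^{-1} \bDelta_T .
 \]

\begin{Pro}\label{MLE}
For every $\btheta \in \RR^p$, the estimator $\widehat\btheta_T$ exists with
 probability tending to one, and $\widehat\btheta_T \stoch \btheta$.
If $T_n \to \infty$ and $R_{T_n} \to R$, then
 \[
   \br_{T_n}^{-1}(\widehat\btheta_{T_n} - \btheta)
   \distr \bJ(R)^{-1} \bDelta(R) .
 \]
Moreover, without passing to subsequences,
 \[
   \mathrm{LR}_T
   \distr |N_-|^2 + |N_+|^2 + (\bDelta^0)^\top (\bJ^0)^{-1} \bDelta^0
   \qquad \text{as $T \to \infty$.}
 \]
Under {\rm(N)} this limit has the $\chi^2$ distribution with $p$ degrees of
 freedom.
\end{Pro}

Thus the usual likelihood ratio confidence ellipsoid has the nominal asymptotic
 coverage at each point satisfying (N).
In the model \eqref{unif} these are all $a \notin \{0, -\frac{\pi^2}{2}\}$,
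 including the $a_k$.

\section{Proofs}

All scalings used below are independent of $X_0$.
The assertions for random $X_0$ therefore follow from the deterministic case by
 conditioning on $X_0$ and dominated convergence.
So we assume throughout that $X_0$ is deterministic.
The letter $C$ denotes constants independent of $t$, $T$ and $\bc$.

Integrating the expansion of Lemma \ref{res} against $\mu^\bc$ gives
 \begin{equation}\label{yexp}
  \Bigl| y_\bc(t) - y_\bc^+(t)
         - \sum_{\lambda\in\Lambda^0} \Res_{z=\lambda} \ee^{zt} g_\bc(z) \Bigr|
  \leq C |\bc| \ee^{-\gamma t} , \qquad t \in \RR_+ .
 \end{equation}
By \eqref{solution} and the stochastic Fubini theorem,
 \begin{equation}\label{Yrep}
  \bc^\top\bY(t)
  = \int_{[0,r]} y_\bc(t-s) \, \nu(\dd s) + \int_0^t y_\bc(t-s) \, \dd W(s) ,
  \qquad t \geq r ,
 \end{equation}
 and $\EE|\bY(t)|^2$ is bounded on $[0,r]$.
Define real functions $w_j$ by
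 \[
   w_j(t) := y_{\bc_j}(t) \quad (j \leq p_-) , \qquad
   w_j(t) := \frac{t^{k_j-1}}{(k_j-1)!}
             \sum_{\lambda\in\Lambda^0} \beta_{j,\lambda} \ee^{\lambda t}
   \quad (p_- < j \leq q) .
 \]
Put $\xi_j(t) := \int_0^t w_j(t-s) \, \dd W(s)$, and let $\zeta_T(t) \in \RR^q$
 have the coordinates $\zeta_{j,T}(t) := \rho_j(T)\xi_j(t)$.

\begin{Lem}\label{nonexp}
As $T \to \infty$,
 \[
   \biggl(\int_0^T \zeta_T \, \dd W , \int_0^T \zeta_T\zeta_T^\top \dd t\biggr)
   \distr
   \biggl(\begin{bmatrix} (\bJ^-)^{1/2}N_- \\ \bDelta^0 \end{bmatrix} ,
          \diag(\bJ^-,\bJ^0)\biggr) .
 \]
\end{Lem}

\noindent{\bf Proof.}
Let $i, j \leq p_-$.
By \eqref{yexp}, $|w_j(t)| \leq C\ee^{-\gamma t}$.
Hence $\EE\xi_i(t)\xi_j(t) \to J^-_{ij}$ and
 $|\EE\xi_i(t)\xi_j(t')| \leq C\ee^{-\gamma|t-t'|}$.
By Wick's formula, the covariance of $\xi_i(t)\xi_j(t)$ and
 $\xi_i(t')\xi_j(t')$ obeys a bound of the same kind.
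So for $s \in [0,1]$ and $\lambda \in \ii\RR$ the following averages have
 variance $\OO(T^{-1})$, and
 \begin{equation}\label{LLN}
  \frac1T \int_0^{Ts} \xi_i(t)\xi_j(t) \, \dd t \stoch sJ^-_{ij} , \qquad
  \frac1T \int_0^{Ts} \xi_i(t) \ee^{\lambda t} \, \dd t \stoch 0 .
 \end{equation}
Consider the continuous martingales
 \[
   M_i^T(s) := \frac{1}{\sqrt T} \int_0^{Ts} \xi_i \, \dd W
   \quad (i \leq p_-) , \qquad
   Z_\lambda^T(s) := \frac{1}{\sqrt T} \int_0^{Ts} \ee^{-\lambda t} \, \dd W(t)
   \quad (\lambda \in \Lambda^0) .
 \]
The covariation of $Z_\lambda^T$ and $\overline{Z_{\lambda'}^T}$ at time $s$
 tends to $s$ if $\lambda = \lambda'$ and to $0$ otherwise.
The remaining covariations are covered by \eqref{LLN}.
By the martingale functional central limit theorem \cite[Theorem 7.1.4]{EK},
 $(M^T,(Z^T_\lambda))$ converges in distribution to $(M,(\cZ_\lambda))$, where
 $M$ is a Wiener process with covariance matrix $\bJ^-$, independent of
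 $(\cZ_\lambda)$.
The $(k-1)$-fold integrals $Z^T_{\lambda,k}$ of $Z_\lambda^T$ converge jointly
 with these processes, by continuity.

For $p_- < j \leq q$ we have
 \begin{equation}\label{zeta}
  \zeta_{j,T}(Ts)
  = \frac{1}{\sqrt T} \sum_{\lambda\in\Lambda^0}
     \beta_{j,\lambda} \ee^{\lambda Ts} Z^T_{\lambda,k_j}(s) , \qquad
  \int_0^T \zeta_{j,T} \, \dd W
  = \sum_{\lambda\in\Lambda^0} \beta_{j,\lambda}
     \int_0^1 Z^T_{\lambda,k_j} \, \dd\overline{Z^T_\lambda} .
 \end{equation}
The integrators are martingales with uniformly bounded quadratic variation.
By \cite[Theorem 2.2]{KP}, these integrals converge to $\Delta_j^0$, jointly
 with all the processes above.

For the matrix we use an averaging fact.
Suppose that $(A^T)$ is tight in $C([0,1])$, that
 $\sup_T \EE\int_0^1 |b^T(u)| \, \dd u < \infty$, and that
 $\int_0^s b^T(u) \, \dd u \stoch 0$ for each $s$.
Then $\int_0^1 A^T b^T \dd u \stoch 0$.
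Indeed, this is clear if $A^T$ is replaced by its step approximation on a fixed
 grid, and the error is at most the modulus of continuity of $A^T$ at the mesh
 size times $\int_0^1 |b^T| \, \dd u$.

For $i \leq p_- < j$, take $A^T = Z^T_{\lambda,k_j}$ and
 $b^T(s) = \xi_i(Ts)\ee^{\lambda Ts}$.
By \eqref{LLN} and \eqref{zeta}, $\int_0^T \zeta_{i,T}\zeta_{j,T} \, \dd t \stoch 0$.
For $i, j > p_-$,
 \[
   \int_0^T \zeta_{i,T}\zeta_{j,T} \, \dd t
   = \sum_{\lambda,\lambda'\in\Lambda^0}
      \beta_{i,\lambda} \overline{\beta_{j,\lambda'}}
      \int_0^1 Z^T_{\lambda,k_i}(s) \overline{Z^T_{\lambda',k_j}(s)} \,
       \ee^{(\lambda-\lambda')Ts} \, \dd s .
 \]
The terms with $\lambda \ne \lambda'$ tend to zero by the averaging fact, and
 the others converge jointly to $J^0_{ij}$.
The entries with $i, j \leq p_-$ are given by \eqref{LLN}.
\proofend

For a real vector $\bh^0 = (h_j)_{p_-<j\leq q}$ put
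 $A_\lambda := \sum_j h_j \beta_{j,\lambda} \cZ_{\lambda,k_j}$.
Then $A_{\overline\lambda} = \overline{A_\lambda}$, and
 \begin{equation}\label{A}
  (\bh^0)^\top \bDelta^0
  = \sum_{\lambda\in\Lambda^0} \int_0^1 A_\lambda \, \dd\overline{\cZ_\lambda} ,
  \qquad
  (\bh^0)^\top \bJ^0 \bh^0
  = \sum_{\lambda\in\Lambda^0} \int_0^1 |A_\lambda(s)|^2 \, \dd s .
 \end{equation}

\begin{Lem}\label{adm}
Each pair $(\bDelta(R),\bJ(R))$ is admissible.
If $\bh^0 \ne \bzero$, then the covariance operator of the Gaussian element
 $(A_\lambda)_{\lambda\in\Lambda^0}$ of $L^2([0,1])^{\Lambda^0}$ has infinite
 rank.
\end{Lem}

\noindent{\bf Proof.}
If $y_\bc = 0$ almost everywhere, then $g_\bc = 0$, so $\mu^\bc = 0$ and
 $\bc = \bzero$.
Hence $\bJ^-$ is positive definite.

On the complexification of $V$, the operator $\cU$ is triangular in the basis
 $t^k\ee^{\lambda t}$, with diagonal entries
 \begin{equation}\label{U}
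  U(\lambda) := \int_{[0,r]} \ee^{-\lambda s} \, \nu(\dd s)
                + \int_0^\infty \ee^{-\lambda s} \, \dd W(s) ,
  \qquad \lambda \in \Lambda^+ .
 \end{equation}
Their real parts are non-degenerate normal variables.
So almost surely $\cU$ is invertible and $\bJ^+(R)$ is positive definite.

Let $\bh^0 \ne \bzero$, and choose $k$ such that $h_j \ne 0$ for some $j$ with
 $k_j = k$.
By the choice of the basis, $\sum_{j : k_j=k} h_j\bc_j \notin K_{k-1}$.
Therefore $\sum_{j : k_j=k} h_j\beta_{j,\lambda} \ne 0$ for some $\lambda$, and
 this $A_\lambda$ is a non-trivial linear combination of
 $\cZ_{\lambda,1}, \cZ_{\lambda,2}, \dots$.
Outside a null set that does not depend on $\bh^0$, each $\cZ_{\lambda,l}$ is of
 class $C^{l-1}$ but not $C^l$, so these functions are linearly independent.
By \eqref{A}, $\bJ^0$ is almost surely positive definite.

For the same $\lambda$ we have
 $A_\lambda(s) = \int_0^s P(s-u) \, \dd\cZ_\lambda(u)$ with a non-zero
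 polynomial $P$.
For any $0 < s_1 < \dots < s_l \leq 1$ the kernels
 $P(s_i - \cdot)\mathbf{1}_{[0,s_i]}$ are linearly independent, and hence so are
 the random variables $A_\lambda(s_i)$.
Thus the paths of $A_\lambda$ do not lie almost surely in a fixed
 finite-dimensional space, which proves the assertion on the rank.

Finally, \eqref{A} gives the terminal value and the quadratic variation of a
 real stochastic integral with respect to a multidimensional Wiener process.
Its integrand is bounded by a constant times the running maximum of the norm of
 that process.
By Bene\v{s}' criterion \cite[Corollary 3.5.16]{KS}, its stochastic exponential
 has mean one.
The other two blocks are conditionally normal and the three blocks are
 independent, so admissibility follows.
\proofend

\begin{Lem}\label{mixed}
For any $R \in G$, the pair $(\bDelta(R),\bJ(R))$ is mixed normal if and only if
 {\rm(N)} holds.
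\end{Lem}

\noindent{\bf Proof.}
By linearity, (N) means that $k_j = 1$ and $\beta_{j,\lambda} \in \ii\RR$ for all
 $p_- < j \leq q$ and $\lambda \in \Lambda^0$.

Assume (N) and write $\beta_{j,\lambda} = \ii\alpha_{j,\lambda}$.
The root $\lambda = 0$ does not contribute, since $\beta_{j,0}$ is real.
If $\Im\lambda > 0$ and $\cZ_\lambda = (\cW_1 + \ii\cW_2)/\sqrt2$, then the pair
 $\lambda, \overline\lambda$ contributes
 \[
   \alpha_{j,\lambda} \int_0^1 (\cW_1 \, \dd\cW_2 - \cW_2 \, \dd\cW_1)
   \qquad \text{and} \qquad
   \alpha_{i,\lambda}\alpha_{j,\lambda} \int_0^1 (\cW_1^2 + \cW_2^2) \, \dd s
 \]
 to $\Delta_j^0$ and $J^0_{ij}$, respectively.
Given the process $|\cZ_\lambda|$, the first integral is centred normal with
 variance equal to the second, see \cite[Chapter VI, Section 6]{IW}.
Mixed normality follows from the independence of the $\cZ_\lambda$ and of the
 blocks.

Conversely, assume mixed normality.
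Fix $j$ with $p_- < j \leq q$, and write $k := k_j$ and
 $\beta_\lambda := \beta_{j,\lambda}$.
For $t \in \RR$, let $\EE_t$ denote expectation under the probability measure
 with density $\exp\{t\Delta_j^0 - \frac12 t^2 J^0_{jj}\}$.
This density has conditional mean one given $\bJ(R)$, so $\EE_t J^0_{jj}$ does
 not depend on $t$.

We compute $\EE_t J^0_{jj}$ by Girsanov's theorem (compare \cite[Section 3]{BP19}).
Under the new measure, the processes
 $\cB_\lambda := \cZ_\lambda - t\beta_\lambda\cZ_{\lambda,k+1}$ have the joint
 law that the $\cZ_\lambda$ had originally.
Integrating repeatedly, and writing $\cB_{\lambda,l}$ for the $(l-1)$-fold
 integral of $\cB_\lambda$, we get
 $\cZ_{\lambda,lk} = \cB_{\lambda,lk} + t\beta_\lambda\cZ_{\lambda,(l+1)k}$ for
 $l \in \NN$.
Iteration gives
 \[
   \cZ_{\lambda,k}(s) = \int_0^s \phi_{t\beta_\lambda}(s-u) \, \dd\cB_\lambda(u) ,
   \qquad
   \phi_b(s) := \sum_{l=1}^\infty \frac{b^{l-1} s^{lk-1}}{(lk-1)!} .
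 \]
Therefore
 $\EE_t J^0_{jj} = \sum_\lambda |\beta_\lambda|^2
   \int_0^1 (1-s) |\phi_{t\beta_\lambda}(s)|^2 \, \dd s$.
This is a power series in $t$, and its coefficient of $t^2$ is a positive
 multiple of
 \[
   \sum_{\lambda\in\Lambda^0} |\beta_\lambda|^2
    \bigl(|\beta_\lambda|^2 + \varepsilon_k \Re(\beta_\lambda^2)\bigr) , \qquad
   \varepsilon_k := \frac{2((2k-1)!)^2}{(k-1)!\,(3k-1)!}
   = 2\prod_{i=0}^{k-1} \frac{k+i}{2k+i} .
 \]
This sum must vanish, and some $\beta_\lambda$ is non-zero.
As $0 < \varepsilon_k < 1$ for $k \geq 2$, we get $k = 1$.
Then $\varepsilon_1 = 1$, and the sum equals
 $2\sum_\lambda |\beta_\lambda|^2 (\Re\beta_\lambda)^2$.
Hence all $\beta_\lambda$ lie in $\ii\RR$.
\proofend

The next three lemmas show that the law of $\bJ(R)$ almost determines the
 subspace $RL$, even after a linear change of parameter.

\begin{Lem}\label{Gauss}
Let $\Gamma$ be a Gaussian element of a separable real Hilbert space, with any
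 mean.
The law of $\|\Gamma\|^2$ determines the non-zero eigenvalues of the covariance
 operator of $\Gamma$, with their multiplicities.
\end{Lem}

\noindent{\bf Proof.}
In an eigenbasis, $\|\Gamma\|^2 \distre \sum_i (b_i + \sqrt{\alpha_i}\,N_i)^2$,
 where the $N_i$ are independent standard normal, the $\alpha_i \geq 0$ are the
 eigenvalues, and $\sum_i (\alpha_i + b_i^2) < \infty$.
For $z > 0$,
 \[
   -2 \frac{\dd}{\dd z} \log \EE \ee^{-z\|\Gamma\|^2/2}
   = \sum_i \biggl(\frac{\alpha_i}{1+z\alpha_i}
                   + \frac{b_i^2}{(1+z\alpha_i)^2}\biggr) .
 \]
The right-hand side extends to a meromorphic function on $\CC$.
For $\alpha > 0$, its residue at $-1/\alpha$ is the number of $i$ with
 $\alpha_i = \alpha$.
\proofend

Let $V_\CC$ be the space of all complex functions of the form \eqref{V}, and let
 $n$ be its dimension.
For $f \in V_\CC$ define the Hankel operator $H_f$ on $V_\CC$ and the vector
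 $\Sigma(f) \in \CC^n$ by
 \[
   (H_f\varphi)(t) := \int_{-\infty}^0 f(t+s)\varphi(s) \, \dd s , \qquad
   \Sigma(f) := \bigl(\tr H_f^2, \tr H_f^4, \dots, \tr H_f^{2n}\bigr) .
 \]
For $f \in V$, the operator $H_f$ is self-adjoint on $V$, and the random part of
 $\langle\cU f,\varphi\rangle$ is $\int_0^\infty (H_f\varphi)(-s) \, \dd W(s)$.
Consequently,
 \begin{equation}\label{cov}
  \text{$\cU f$ is a Gaussian element of $V$ with covariance operator $H_f^2$.}
 \end{equation}

\begin{Lem}\label{Hankel}
We have $\Sigma(f) = \bzero$ only for $f = 0$, and every level set of $\Sigma$
 is finite.
\end{Lem}

\noindent{\bf Proof.}
Let $f \ne 0$ be as in \eqref{V}.
Put $d_\lambda := \deg P_\lambda + 1$, with $d_\lambda := 0$ if $P_\lambda = 0$,
 and $d := \sum_\lambda d_\lambda$.
The translates of $f$ span the space $V_f$ with basis $t^k\ee^{\lambda t}$,
 $0 \leq k < d_\lambda$, and $H_f$ maps $V_f$ into itself.

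Suppose that $\varphi \in V_f$ and $H_f\varphi = 0$.
Then the integral over $(-\infty,0]$ of $\varphi$ times any translate of $f$
 vanishes, and hence so does that of $\varphi$ times any element of $V_f$.
Thus
 $\widehat\varphi(z) := \int_{-\infty}^0 \ee^{zs}\varphi(s) \, \dd s$ has a zero
 of order at least $d_\lambda$ at each $\lambda$.
But $\widehat\varphi(z) \prod_\lambda (z+\lambda)^{d_\lambda}$ is a polynomial of
 degree less than $d$.
So $\widehat\varphi = 0$ and $\varphi = 0$.
Therefore $H_f$ is injective on $V_f \ne \{0\}$, and $H_f^2$ is not nilpotent.
By Newton's identities, $\Sigma(f) \ne \bzero$.

The function $f \mapsto \sum_{k=1}^n |\tr H_f^{2k}|^{1/(2k)}$ is continuous,
 positively homogeneous of degree one, and positive for $f \ne 0$.
It is therefore bounded below by a positive multiple of a norm on $V_\CC$.
So the level sets of $\Sigma$ are bounded.
Since $H_f$ is complex linear in $f$, they are complex affine algebraic sets, and
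 a bounded set of this kind is finite.
\proofend

\begin{Lem}\label{rigid}
Let $G_0$ be the set of all $R \in G$ such that
 $\bJ(I) \distre \bC^\top\bJ(R)\bC$ for some deterministic matrix $\bC$.
Then there are only finitely many distinct subspaces $RL$ with $R \in G_0$.
\end{Lem}

\noindent{\bf Proof.}
We may assume $p_+ \geq 1$.
Take $R \in G_0$ and a corresponding $\bC$.
For $f = \sum_j u_jf_j \in L$, let
 $\bh := (0,\dots,0,u_1,\dots,u_{p_+})^\top \in \RR^p$.
Split $\bC\bh$ into blocks $\bh^-$, $\bh^0$, $\bh^+$ of sizes $p_-$, $p_0$,
 $p_+$, and put $\Psi f := R\sum_j h_j^+f_j$.
This defines a linear map $\Psi : L \to RL$.
Evaluating both quadratic forms at $\bh$ and using \eqref{A}, we obtain
 \[
   \|\cU f\|^2 \distre
   (\bh^-)^\top\bJ^-\bh^-
   + \sum_{\lambda\in\Lambda^0} \int_0^1 |A_\lambda(s)|^2 \, \dd s
   + \|\cU\Psi f\|^2 .
 \]
The right-hand side is the squared norm of a Gaussian element with three
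 independent components, the first of which is a constant.
By Lemma \ref{Gauss} and \eqref{cov}, its covariance operator has the same
 non-zero eigenvalues as $H_f^2$.
In particular it has finite rank, so $\bh^0 = \bzero$ by Lemma \ref{adm}.
It follows that $H_{\Psi f}^2$ and $H_f^2$ have the same non-zero eigenvalues, so
 that
 \[
   \Sigma(\Psi f) = \Sigma(f) , \qquad f \in L .
 \]
By the first part of Lemma \ref{Hankel}, $\Psi$ is injective.
Hence $\Psi f_1, \dots, \Psi f_{p_+}$ is a basis of $RL$.
Each $\Psi f_j$ lies in the finite set $\Sigma^{-1}(\Sigma(f_j))$, which does not
 depend on $R$ or $\bC$.
\proofend

\noindent{\bf Proof of Lemma \ref{limit}.}
The case $p_+ = 0$ is trivial.
Otherwise let $e_1, \dots, e_{p_+}$ be a basis of $F$.
For $f$ as in \eqref{V},
 $(Q_Tf)(t) = \sum_\lambda \ee^{T\Re\lambda} P_\lambda(t+T) \ee^{\lambda t}$.
Hence the non-zero Pl\"ucker vector $Q_Te_1 \wedge \dots \wedge Q_Te_{p_+}$ is a
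 finite sum $\sum T^k\ee^{\alpha T} \pi_{\alpha,k}$ with real $\alpha$ and
 constant non-zero vectors $\pi_{\alpha,k}$.
Take the lexicographically largest pair $(\alpha,k)$.
After division by $T^k\ee^{\alpha T}$, the Pl\"ucker vector converges to
 $\pi_{\alpha,k}$.
The Grassmannian is closed in projective space, so $L$ exists.
Finally, $Q_tL = \lim_{T\to\infty} Q_{t+T}F = L$, whence $S_tL = R_tQ_tL = R_tL$.
\proofend

\noindent{\bf Proof of Theorem \ref{main}.}
Write $T$ for $T_n$, put $\tau := \sqrt T$, and assume $T > 4$.
Let $\eta_T(t) := \br_T^\top\bY(t)$ and
 \[
   \cU_\tau := \int_{[0,r]} S_{-s} \, \nu(\dd s) + \int_0^\tau S_{-s} \, \dd W(s) .
 \]
Define an adapted $\RR^p$-valued process $\widetilde\eta_T$ on $[0,T]$ by
 \begin{align*}
  \widetilde\eta_{j,T}(t)
  &:= \mathbf{1}_{(\tau,T-\tau]}(t) \, \rho_j(T)
      \int_\tau^t w_j(t-s) \, \dd W(s) , && 1 \leq j \leq q , \\
  \widetilde\eta_{q+j,T}(t)
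  &:= \mathbf{1}_{(T-\tau,T]}(t) \, (\cU_\tau Rf_j)(t-T) ,
  && 1 \leq j \leq p_+ .
 \end{align*}
We first show that
 \begin{equation}\label{approx}
  \int_0^T |\eta_T(t) - \widetilde\eta_T(t)|^2 \, \dd t \stoch 0 .
 \end{equation}

Let $j \leq q$.
If $j \leq p_-$, then $y_{\bc_j} = w_j$ decays exponentially.
If $j > p_-$, then \eqref{yexp} gives $|y_{\bc_j}(t)| \leq C(1+t)^{k_j-1}$ and
 $|y_{\bc_j}(t) - w_j(t)| \leq C(1+t)^{k_j-2}$.
In both cases \eqref{Yrep} and the It\^o isometry yield
 $\EE\int_0^T (\eta_{j,T} - \zeta_{j,T})^2 \, \dd t = \OO(T^{-1})$.
Passing from $\zeta_{j,T}$ to $\widetilde\eta_{j,T}$ removes the kernel
 $w_j(t-s)$ where $s \leq \tau$ or $t > T - \tau$, so
 \[
   \EE\int_0^T (\zeta_{j,T} - \widetilde\eta_{j,T})^2 \, \dd t
   \leq 2\tau\rho_j(T)^2 \int_0^T w_j(t)^2 \, \dd t = \OO(\tau/T) .
 \]

For the other coordinates, note that for $t \geq r$
 \begin{align*}
  \bc^\top\bY(t) - (\cU y_\bc^+)(t)
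  &= \int_{[0,r]} (y_\bc - y_\bc^+)(t-s) \, \nu(\dd s)
     + \int_0^t (y_\bc - y_\bc^+)(t-s) \, \dd W(s) \\
  &\quad - \int_t^\infty y_\bc^+(t-s) \, \dd W(s) .
 \end{align*}
By \eqref{yexp}, $y_\bc - y_\bc^+$ grows at most polynomially, and the last term
 has variance $\|y_\bc^+\|^2$.
Hence, for some $l \in \NN$,
 \[
   \EE\int_0^T \bigl(\bc^\top\bY(t) - (\cU y_\bc^+)(t)\bigr)^2 \dd t
   \leq C|\bc|^2 T^l .
 \]
For $\bc = \bc_{j,T}$ this tends to zero, as
 $|\bc_{j,T}| = \OO(\ee^{-\gamma T})$.
Moreover, $\cU$ commutes with $S_T$ and $S_Ty^+_{\bc_{j,T}} = R_Tf_{j,T}$, so
 $(\cU y^+_{\bc_{j,T}})(t) = (\cU R_Tf_{j,T})(t-T)$.
The distance in $L^2([0,T])$ between this function and $\widetilde\eta_{q+j,T}$
 is at most
 \[
   \|\cU R_Tf_{j,T} - \cU_\tau Rf_j\| + \|S_{-\tau}\cU_\tau Rf_j\| .
 \]
This tends to zero in probability, because $R_Tf_{j,T} \to Rf_j$,
 $\cU_\tau \stoch \cU$ and $\|S_{-\tau}\| \to 0$.
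Thus \eqref{approx} holds.

Now consider the pair
 $\bigl(\int_0^T \widetilde\eta_T \, \dd W,
        \int_0^T \widetilde\eta_T\widetilde\eta_T^\top \dd t\bigr)$.
The first $q$ and the last $p_+$ coordinates of $\widetilde\eta_T$ have disjoint
 supports, so the matrix is block diagonal.
The first block of the pair depends only on the increments of $W$ on
 $[\tau,T-\tau]$.
Up to the factors $\rho_j(T)/\rho_j(T-2\tau) \to 1$, it has the law of the pair
 in Lemma \ref{nonexp} at time $T - 2\tau$.
The second block has the entries
 \[
   \ell_T(\cU_\tau Rf_j) , \qquad
   \int_{-\tau}^0 (\cU_\tau Rf_i)(t) \, (\cU_\tau Rf_j)(t) \, \dd t ,
 \]
 where $\ell_T(f) := \int_{T-\tau}^T f(t-T) \, \dd W(t)$ for $f \in V$.
The random linear form $\ell_T$ is centred Gaussian, and its covariance tends to
 the inner product of $V$.
The operator $\cU_\tau$, the first block and $\ell_T$ are independent, since they
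 are built from increments of $W$ on disjoint intervals.
So they converge jointly to independent limits.
By the continuous mapping theorem, the pair converges to $(\bDelta(R),\bJ(R))$.
By \eqref{approx}, Lenglart's inequality and the Cauchy--Schwarz inequality, it
 differs from $(\bDelta_T,\bJ_T)$ by $\oo_\PP(1)$.
This proves the convergence, and tightness follows from the compactness of $G$.

For any $D > 0$, the sequence $(R_{kD})_{k\in\NN}$ has a convergent subsequence
 whose indices have gaps tending to infinity.
Taking quotients of consecutive terms, we find integers $l_n \to \infty$ with
 $R_{l_nD} \to I$, and so
 \begin{equation}\label{rec}
  R_{l_nD+t} \to R_t , \qquad t \in \RR .
 \end{equation}
The set of limit points of $R_T$ as $T \to \infty$ is closed, hence it equals
 $G$.
The remaining assertions are Lemmas \ref{adm} and \ref{mixed}.
\proofend

\noindent{\bf Proof of Theorem \ref{class}.}
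By Lemma \ref{limit}, we may replace $S_t$ by $R_t$ in the conditions.

\emph{Sufficiency.}
Part (i) is contained in Theorem \ref{main}.
Suppose that $R_DL = L$.
For $T = kD + d$ with $d \in [0,D)$, let $\bA_T$ be the matrix of $R_{-kD}|_L$ in
 the basis $(f_j)$, and use the scaling $\br_T\diag(\bI_q,\bA_T)$.
Fix $d$.
Any sequence of integers $k \to \infty$ has a subsequence along which $R_{kD}$
 tends to some $R' \in G$.
Then $R'L = L$, and $\bA_T$ tends to the matrix $\bA$ of $(R')^{-1}|_L$.
Since
 \[
   \bA^\top \bJ^+(R_dR') \bA = \bJ^+(R_d) ,
 \]
 Theorem \ref{main} shows that the rescaled pair converges along the subsequence
 to $(\bDelta(R_d),\bJ(R_d))$.
This limit does not depend on the subsequence, so it is the limit as
 $k \to \infty$.
Under (N) it is mixed normal, which gives (iv).

If $R_tL = L$ for all $t$, let $\bA_T$ be the matrix of $R_{-T}|_L$ instead.
The same argument gives convergence to $(\bDelta(I),\bJ(I))$ as $T \to \infty$,
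 and (ii) and (iii) follow.

\emph{Necessity.}
Put $\TT := \RR$ in cases (i)--(iii), and $\TT := D\ZZ$ in case (iv), where $D$
 is the period.
Let $(\widetilde\br_T,\widetilde\bDelta_T,\widetilde\bJ_T)$ be a quadratic
 approximation such that $(\widetilde\bDelta_T,\widetilde\bJ_T)$ converges to an
 admissible pair $(\widetilde\bDelta,\widetilde\bJ)$ as $T \to \infty$ in $\TT$.
Put $\bC_T := \br_T^{-1}\widetilde\br_T$.
A quadratic polynomial is determined by finitely many of its values, so
 \eqref{defLAQ} and Corollary \ref{RNcor} imply
 \[
   \widetilde\bDelta_T = \bC_T^\top\bDelta_T + \oo_\PP(1) , \qquad
   \widetilde\bJ_T = \bC_T^\top\bJ_T\bC_T + \oo_\PP(1) .
 \]
Let $t \in \TT$.
By \eqref{rec} there are $T_n \in \TT$ with $T_n \to \infty$ and
 $R_{T_n} \to R_t$.
The smallest eigenvalue of $\bJ_{T_n}$ converges in distribution to a strictly
 positive variable.
Its product with $\|\bC_{T_n}\|^2$ is at most
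 $\|\bC_{T_n}^\top\bJ_{T_n}\bC_{T_n}\|$, which is tight.
Hence $(\bC_{T_n})$ is bounded, and any of its limit points $\bC(t)$ satisfies
 \begin{equation}\label{types}
  (\widetilde\bDelta,\widetilde\bJ)
  \distre \bigl(\bC(t)^\top\bDelta(R_t), \, \bC(t)^\top\bJ(R_t)\bC(t)\bigr) .
 \end{equation}
The matrix $\bC(t)$ is invertible, since $\widetilde\bJ$ is positive definite.

Comparing \eqref{types} for $t$ and for $0$, we see that $R_t \in G_0$ for every
 $t \in \TT$.
By Lemma \ref{rigid}, the set $\{R_tL : t \in \TT\}$ is finite.
If $\TT = \RR$, the continuous map $t \mapsto R_tL$ is therefore constant.
If $\TT = D\ZZ$, two of the spaces $R_{kD}L$ coincide, so $R_{lD}L = L$ for some
 $l \in \NN$.

If $(\widetilde\bDelta,\widetilde\bJ)$ is mixed normal, then so is
 $(\bDelta(I),\bJ(I))$ by \eqref{types}, and (N) follows from Lemma \ref{mixed}.
This completes (ii)--(iv).

Finally, if $\widetilde\bJ$ is deterministic, then so is $\bJ(I)$.
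By Lemma \ref{adm}, \eqref{cov} and Lemma \ref{Hankel}, each diagonal entry of
 $\bJ^0$ or $\bJ^+(I)$ is the squared norm of a Gaussian element with non-zero
 covariance.
By Lemma \ref{Gauss}, such an entry is not constant.
Hence $p_0 = p_+ = 0$.
\proofend

\noindent{\bf Proof of Corollary \ref{one}.}
If $g$ has no pole with positive real part, then $K = \RR$ and $L = \{0\}$.
Parts (i) and (ii) are thus read off from Theorem \ref{class}.

If $v^* > 0$, then $K = \{0\}$, so (N) holds.
The function $T^{1-k^*}\ee^{-v^*T}Q_Ty_1^+$ converges to
 $f(t) = \sum_{\lambda\in\Lambda^*} b_\lambda\ee^{\lambda t}$, where
 $b_\lambda := \lim_{z\to\lambda} (z-\lambda)^{k^*}g(z)/(k^*-1)! \ne 0$.
Hence $L = \RR f$, and $R_DL = L$ holds if and only if the numbers
 $\ee^{\ii D\Im\lambda}$, $\lambda \in \Lambda^*$, are all equal to $1$ or all
 equal to $-1$.
This is true for all $D$ exactly when $\Lambda^* = \{v^*\}$, and for some $D > 0$
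 exactly when the $\Im\lambda$ lie in some $\kappa\ZZ$.
\proofend

\noindent{\bf Proof of Proposition \ref{roots}.}
\emph{Step 1: the system \eqref{system}.}
For $v > 0$ the first two equations determine smooth functions
 $\omega(v) \in (\frac\pi2,\pi)$ and
 $\sigma(v) \in (2k\pi + \frac\pi2, (2k+1)\pi)$.
Implicit differentiation gives $\sigma' = \sigma/(v^2+\sigma^2+v)$, so
 $0 < \sigma\sigma' < 1$, and likewise $0 < \omega\omega' < 1$.
The third equation says that
 \[
   \chi(v) := \log\frac{v^2+\sigma^2+\omega^2}
                       {2\sqrt{(v^2+\sigma^2)(v^2+\omega^2)}} - v
 \]
 vanishes.
We have $\chi(0+) > 0$, because $\sigma(0+) \ne \omega(0+)$, and
 $\chi(v) \to -\infty$ as $v \to \infty$.
Further, $\chi'(v) < (2v+4)/(v^2+\sigma^2) - 1 < 0$, since $\sigma^2 > 5$.
So there is exactly one solution, and $-a_k > \sigma_k^2 > 4k^2\pi^2$.

\emph{Step 2: indexing the roots.}
Let $b := -a > \frac{\pi^2}{2}$.
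The characteristic function $z + b\int_{-1}^0 \ee^{zu} \, \dd u$ is positive on
 $\RR_+$, and it has a zero with positive real part (see \cite{Rei} or
 \cite[Section 1]{BP15}).
It therefore suffices to study the roots in the open quadrant
 $\cQ := \{v + \ii\kappa : v, \kappa > 0\}$, where the characteristic equation
 reads $b\ee^{-\lambda} = b + \lambda^2$.
For $\lambda \in \cQ$, the number $1 + \lambda^2/b$ lies in the upper half-plane.
Using the principal logarithm, put
 \[
   \psi(\lambda) := \lambda + \log(1 + \lambda^2/b) , \qquad \text{so that} \qquad
   \psi'(\lambda) = 1 + \frac{1}{\lambda+\ii\sqrt b} + \frac{1}{\lambda-\ii\sqrt b} .
 \]
As $\Re\psi' > 0$ on the convex set $\cQ$, the function $\psi$ is injective.
The roots in $\cQ$ are the points with $\psi(\lambda) = 2\pi\ii k$ for some
 $k \in \NN$, which we call the index of the root.
Thus these roots are simple, each index occurs at most once, and a root of index
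 $k$ has imaginary part in $((2k-1)\pi, 2k\pi)$.

\emph{Step 3: roots with equal real parts.}
For $\lambda = v + \ii\kappa \in \cQ$, the equation $\Re\psi(\lambda) = 0$ is
 equivalent to $\Phi(v,\kappa) = 0$, where
 \[
   \Phi(v,\kappa) := |b+\lambda^2|^2 - b^2\ee^{-2v}
   = \kappa^4 - 2(b-v^2)\kappa^2 + (b+v^2)^2 - b^2\ee^{-2v} .
 \]
This is quadratic in $\kappa^2$, and it increases strictly to infinity in $v$.
In particular, a vertical line carries at most two roots in $\cQ$.

Suppose that $v + \ii\kappa_1$ and $v + \ii\kappa_2$ are roots in $\cQ$, with
 indices $k < l$.
We claim that they are dominant if and only if $l = k + 1$.
For $\kappa > 0$ we have $\Phi(v,\kappa) < 0$ exactly when
 $\kappa_1 < \kappa < \kappa_2$.
A root $v' + \ii\kappa' \in \cQ$ with $v' > v$ has $\Phi(v,\kappa') < 0$, so its
 index lies strictly between $k$ and $l$.
This is impossible if $l = k + 1$.
Now let $l > k + 1$.
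The equation $\Phi(v(\kappa),\kappa) = 0$ defines a continuous function
 $v(\kappa) \geq v$ on $[\kappa_1,\kappa_2]$, with $v(\kappa) > v$ in the
 interior.
Along this curve $\psi$ is purely imaginary and runs from $2\pi\ii k$ to
 $2\pi\ii l$.
It passes through $2\pi\ii(k+1)$, which gives a root with real part greater than
 $v$.
The claim is proved.

Write $\kappa_{1,2} = \sigma \mp \omega$.
Vieta's formula for $\Phi$ gives $\kappa_1^2 + \kappa_2^2 = 2(b - v^2)$, that is,
 \begin{equation}\label{b}
  b = v^2 + \sigma^2 + \omega^2 .
 \end{equation}
Whenever \eqref{b} holds with $v > 0$ and $\sigma > \omega > 0$, we have the
 identity $b + (v + \ii(\sigma\pm\omega))^2 = 2(v+\ii\sigma)(v\pm\ii\omega)$, and
 hence
 \begin{align*}
  \psi(v + \ii(\sigma\pm\omega))
  &= v + \log\frac{2\sqrt{(v^2+\sigma^2)(v^2+\omega^2)}}{b} \\
  &\quad + \ii\Bigl(\sigma + \arctan\frac\sigma v\Bigr)
         \pm \ii\Bigl(\omega + \arctan\frac\omega v\Bigr) .
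 \end{align*}
Consequently, $v + \ii(\sigma\mp\omega)$ are roots of indices $k$ and $k+1$ if and
 only if \eqref{system} and \eqref{b} hold.
So there are two dominant pairs exactly when $a = a_k$ for some $k$, and they are
 the stated ones.

\emph{Step 4: irrationality.}
We use the Gelfond--Schneider theorem in the following form
 \cite[Chapter 10]{Niv}: if $z_1, z_2 \in \CC \setminus \{0\}$ and $\ee^{z_1}$,
 $\ee^{z_2}$ are algebraic, then $z_1/z_2$ is rational or transcendental.

Let $(v,\sigma,\omega)$ solve \eqref{system}, and suppose that
 $(\sigma+\omega)/(\sigma-\omega)$ is rational.
Then $\sigma = m\varepsilon$ and $\omega = l\varepsilon$ for some integers
 $m > l \geq 1$ and some $\varepsilon > 0$.
Put $u := v/\varepsilon > 0$.
The three equations give
 \begin{equation}\label{alg}
  \ee^{-2\ii\omega} = \frac{u+\ii l}{u-\ii l} , \qquad
  \ee^{-2\ii\sigma} = \frac{u+\ii m}{u-\ii m} , \qquad
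  \ee^{-2v} = \frac{4(u^2+m^2)(u^2+l^2)}{(u^2+m^2+l^2)^2} .
 \end{equation}
Since $l\sigma = m\omega$, the number $u$ is a zero of the polynomial
 \[
   (z+\ii m)^l (z-\ii l)^m - (z-\ii m)^l (z+\ii l)^m .
 \]
This polynomial has coefficients in $\ZZ[\ii]$ and does not vanish at
 $z = \ii m$.
Hence $u$ is algebraic.
By \eqref{alg}, $\ee^{-2\ii\omega}$ and $\ee^{-2v}$ are algebraic as well.
But the ratio of the exponents is $\ii l/u$, which is algebraic and not real.
This contradicts the Gelfond--Schneider theorem.
\proofend

\noindent{\bf Proof of Theorem \ref{uniform}.}
We apply Corollary \ref{one}.
For $a = 0$, the only pole of $g$ is $0$, and it is simple with residue $1$.
So LAQ holds, while LAN, LAMN and PLAMN fail.

For $a \ne 0$, every characteristic root $\lambda$ is non-zero, and
 $\int_{-1}^0 \ee^{\lambda u} \, \dd u = \lambda/a \ne 0$.
Thus the poles of $g$ are exactly the roots, with the same orders.
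At a simple root the residue is $(1-\ee^{-\lambda})/(\lambda^2+2\lambda-a)$.
The largest real part $v_0(a)$ of a root is known to be negative for
 $-\frac{\pi^2}{2} < a < 0$, zero for $a = -\frac{\pi^2}{2}$, and positive for all
 other $a \ne 0$; for $a > 0$ it is itself a root (see \cite{Rei} or
 \cite[Section 1]{BP15}).
This gives (i).

For $a = -\frac{\pi^2}{2}$, the point $\ii\pi$ is a simple root with residue
 $4/(4\pi\ii - \pi^2) \notin \ii\RR$.
So LAQ holds, while LAMN and PLAMN fail.
For $a > 0$, a root $\lambda$ with real part $v_0(a)$ satisfies
 $|\lambda| \leq a\int_{-1}^0 \ee^{v_0(a)u} \, \dd u = v_0(a)$.
Hence $\Lambda^* = \{v_0(a)\}$ and LAMN holds.
For $a < -\frac{\pi^2}{2}$, Proposition \ref{roots} shows that the points of
 $\Lambda^*$ are non-real, so LAQ and LAMN fail.
It also shows that their imaginary parts are commensurable if and only if $a$ is
 not one of the $a_k$.
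\proofend

\noindent{\bf Proof of Proposition \ref{MLE}.}
Every sequence $T_n \to \infty$ has a subsequence along which $R_{T_n}$
 converges, and each limit $\bJ(R)$ is almost surely invertible.
Theorem \ref{main} and the continuous mapping theorem give the existence of
 $\widehat\btheta_T$ and its limit law.
Consistency follows from $\br_T \to \bzero$.
The variable $\bDelta(R)^\top\bJ(R)^{-1}\bDelta(R)$ equals the stated limit of
 $\mathrm{LR}_T$ for every $R$, so the whole family converges.
Under (N), the vector $\bJ(R)^{-1/2}\bDelta(R)$ is standard normal by Lemma
 \ref{mixed}.
\proofend

\begin{thebibliography}{99}

\bibitem{And}
{\sc Anderson, T. W.} (1959).
On asymptotic distributions of estimates of parameters of stochastic difference
 equations.
{\em Ann. Math. Statist.} {\bf 30} 676--687.

\bibitem{AKS}
{\sc Arat\'o, M., Kolmogorov, A. N.} and {\sc Sinai, Ya. G.} (1962).
Evaluation of the parameters of a complex stationary Gauss--Markov process.
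{\em Dokl. Akad. Nauk SSSR} {\bf 146} 747--750.

\bibitem{BP15}
{\sc Benke, J. M.} and {\sc Pap, G.} (2015).
Asymptotic inference for a stochastic differential equation with uniformly
 distributed time delay.
arXiv:1504.04521.

\bibitem{BP17}
{\sc Benke, J. M.} and {\sc Pap, G.} (2017).
One-parameter statistical model for linear stochastic differential equation with
 time delay.
{\em Statistics} {\bf 51} 510--531. Numbering as in arXiv:1510.04115.

\bibitem{BP19}
{\sc Benke, J. M.} and {\sc Pap, G.} (2019).
Nearly unstable family of stochastic processes given by stochastic differential
 equations with time delay.
arXiv:1910.07816.

\bibitem{CW}
{\sc Chan, N. H.} and {\sc Wei, C. Z.} (1988).
Limiting distributions of least squares estimates of unstable autoregressive
 processes.
{\em Ann. Statist.} {\bf 16} 367--401.

\bibitem{EK}
{\sc Ethier, S. N.} and {\sc Kurtz, T. G.} (1986).
{\em Markov Processes: Characterization and Convergence.} Wiley, New York.

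\bibitem{Fri}
{\sc Friedland, S.} (1977).
Inverse eigenvalue problems.
{\em Linear Algebra Appl.} {\bf 17} 15--51.

\bibitem{GK99}
{\sc Gushchin, A. A.} and {\sc K\"uchler, U.} (1999).
Asymptotic inference for a linear stochastic differential equation with time
 delay.
{\em Bernoulli} {\bf 5} 1059--1098.

\bibitem{GK00}
{\sc Gushchin, A. A.} and {\sc K\"uchler, U.} (2000).
On stationary solutions of delay differential equations driven by a L\'evy
 process.
{\em Stochastic Process. Appl.} {\bf 88} 195--211.

\bibitem{GK01}
{\sc Gushchin, A. A.} and {\sc K\"uchler, U.} (2001).
Addendum to `Asymptotic inference for a linear stochastic differential equation
 with time delay'.
{\em Bernoulli} {\bf 7} 629--632.

\bibitem{GK03}
{\sc Gushchin, A. A.} and {\sc K\"uchler, U.} (2003).
On parametric statistical models for stationary solutions of affine stochastic
 delay differential equations.
{\em Math. Methods Statist.} {\bf 12} 31--61.

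\bibitem{IW}
{\sc Ikeda, N.} and {\sc Watanabe, S.} (1989).
{\em Stochastic Differential Equations and Diffusion Processes}, 2nd ed.
North-Holland, Amsterdam.

\bibitem{Jeg}
{\sc Jeganathan, P.} (1995).
Some aspects of asymptotic theory with applications to time series models.
{\em Econometric Theory} {\bf 11} 818--887.

\bibitem{KS}
{\sc Karatzas, I.} and {\sc Shreve, S. E.} (1991).
{\em Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, New York.

\bibitem{KP}
{\sc Kurtz, T. G.} and {\sc Protter, P.} (1991).
Weak limit theorems for stochastic integrals and stochastic differential
 equations.
{\em Ann. Probab.} {\bf 19} 1035--1070.

\bibitem{LY}
{\sc Le Cam, L.} and {\sc Yang, G. L.} (2000).
{\em Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer, New York.

\bibitem{LL}
{\sc Lin, N.} and {\sc Lototsky, S. V.} (2012).
Second-order continuous-time non-stationary Gaussian autoregression.
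arXiv:1206.1379.

\bibitem{LS}
{\sc Liptser, R. S.} and {\sc Shiryaev, A. N.} (2001).
{\em Statistics of Random Processes I}, 2nd ed. Springer, Berlin.

\bibitem{Niv}
{\sc Niven, I.} (1956).
{\em Irrational Numbers.} Carus Mathematical Monographs 11, Mathematical
 Association of America.

\bibitem{Rei}
{\sc Rei{\ss}, M.} (2002).
{\em Nonparametric Estimation for Stochastic Delay Differential Equations.}
Ph.D. thesis, Humboldt-Universit\"at zu Berlin.

\end{thebibliography}

\end{document}
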